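# Approximating Regret Against Word Strategies in Discounted-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the minimal regret of the controller (Eve) in a discounted-sum game can be approximated, up to a multiplicative factor, when the environment (Adam) plays word strategies. For every fixed rational discount factor, we give a polynomial-time algorithm with ratio $O(\log n)$, where $n$ is the size of the game. We then prove a matching lower bound: unless $\mathsf{FPT}=\mathsf{W[1]}$, no polynomial-time algorithm has ratio $(\log n)/\iota(n)$ for a computable, non-decreasing and unbounded function $\iota$. Every constant ratio $K$ is $\mathsf{coNP}$-hard to achieve. For large constants $K$, time $2^{n^{O(1/K)}}$ suffices, and under the Exponential Time Hypothesis time $2^{n^{\Omega(1/K)}}$ is necessary.

## 1 Introduction

A controller that reacts to a stream of inputs can be modelled by a game between Eve and Adam on a weighted automaton. Adam spells an infinite word, Eve answers each letter with a transition, and she receives the discounted sum of the weights of her run. Inputs such as prices or failures do not depend on what the controller does. It is then natural to compare her run with the best run on the same word. The largest difference that can arise is the *regret* of her strategy *against word strategies*, and Eve wants to minimize it. The following example shows how this quantity behaves. It is also the basis of our lower bounds.

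**Example 1 (Hosting advice).** A service is hosted at one of $M$ sites for $M-1$ nights. Each night some sites are up and the others are down. If the current site is down, the service must be redeployed at a site of Eve's choice. Otherwise it stays where it is. At the end, a service that was down $c$ times pays the penalty $\lfloor\log_2(c+1)\rfloor$. The payment date is fixed, so we ignore discounting for now.

Suppose that any one site may be down while the others are up. Eve can be unlucky every night, although some site never fails. Her regret is $\lfloor\log_2M\rfloor$.

Suppose instead that fewer than $k$ sites are up on any night. This environment is harsher, but it causes less regret. After one failure, fewer than $k$ sites remain worth trying. If all of them fail too, then every other plan has also suffered a failure. Eve's regret is at most $\lceil\log_2k\rceil$.

**Previous works.** Hunter, Pérez and Raskin studied regret against word strategies for several payoff functions in [11], and for discounted sum in [10]. In the latter paper they show that the regret threshold problem is in $\mathsf{EXPTIME}$ when the discount factor is the inverse of an integer. For every fixed rational discount factor, they show that it is $\mathsf{PSPACE}$-complete to distinguish regret at most $r$ from regret above $r+\varepsilon$.

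They also state that deciding whether the regret is $0$ is $\mathsf{NP}$-hard, which would rule out every multiplicative approximation. Boker and Lehtinen [3] found this claim to be erroneous. They characterize regret $0$ by a *one-token game*, which can be solved in polynomial time for a fixed discount factor.

So additive approximation is hard, whereas regret $0$ is easy to recognize. This leaves open whether the order of magnitude of the regret can be found efficiently. We know of no earlier multiplicative approximation algorithm for the problem, and of no earlier proof that large ratios are hard.

**Contributions.** Assuming $\mathsf{FPT}\neq\mathsf{W[1]}$, we determine the best ratio achievable in polynomial time up to a constant factor: it is logarithmic in the size $n$ of the automaton. We also show how much is gained by spending more time, with matching lower bounds under the Exponential Time Hypothesis (ETH). Table 1 summarizes the results. Throughout, the discount factor is a fixed rational number and strategies are deterministic, as in [10].

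| Ratio | Upper bound (Thm. 1, Cor. 1) | Lower bound (Thm. 2) |
|---|---|---|
| logarithmic | $O(\log n)$ in polynomial time | $(\log n)/\iota(n)$ not in polynomial time, unless $\mathsf{FPT}=\mathsf{W[1]}$ |
| logarithmic, with a large constant $k$ | $O(\log n/\log k)$ in time $n^{O(k)}$ | $\delta\log n/\log k$ not in time $O(n^{\delta k})$, under ETH |
| a constant integer $K$ | time $2^{n^{O(1/K)}}$, for $K\ge24$ | $\mathsf{coNP}$-hard; not in time $O(2^{n^{\delta/K}})$, under ETH |

*Table 1: Approximating the regret against word strategies. Here $\iota$ is any computable, non-decreasing, unbounded function, and $\delta>0$ is a constant.*

The algorithm uses a game in which Adam shows Eve a few alternative runs, which he may duplicate or discard. We prove that its value is within a logarithmic factor of the regret. The lower bounds use succinctly described instances of Example 1, for which deciding which of the two situations holds amounts to detecting a clique. The same example shows unconditionally that our analysis of the game is tight (Proposition 3).

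**Other related works.** Cadilhac, Pérez and van den Bogaard [4] improve the results of [10] for an unrestricted Adam. For undiscounted sums on finite words, Aminof, Kupferman and Lampert [1] relate the on-the-fly resolution of non-determinism to online algorithms. In that setting, Filiot et al. [9] prove that the regret threshold problem is $\mathsf{EXPTIME}$-complete. They also decide whether the regret is finite, using a variant of the Joker game of [14].

Several of our ingredients come from elsewhere. Feeding the runs that Eve builds in one token game into another is the idea by which Bagnol and Kuperberg [2] pass from two tokens to many. Tokens that can be duplicated appear in [8, 13], where they belong to the other player. Our counting argument follows the analysis of B-trees whose nodes are split but never merged [17].

Example 1 is a variant of paging and of metrical service systems, and we use the classical phase argument for those problems [18, 6]. The reduction uses the polynomial fingerprint test for equality (see [15]). The gap it creates, between a large and a small intersection of sets, was suggested by Lin's theorem on bicliques [16].

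**Structure of the paper.** Section 2 fixes the definitions. Section 3 gives the algorithm and Section 4 the lower bounds. Proofs omitted from these sections are in the appendices.

## 2 Preliminaries

A *weighted automaton* is a tuple $\Gamma=(Q,q_I,A,\Delta,w)$ with a finite set of states $Q$, initial state $q_I$, finite alphabet $A$, transitions $\Delta\subseteq Q\times A\times Q$ and weights $w:\Delta\to\mathbb Z$. Every state has at least one transition on every letter. The *size* $n\ge2$ of $\Gamma$ is the length of its encoding, with weights in binary. Let $W$ be the largest absolute value of a weight, or $1$ if all weights are $0$. Rational weights can be handled by clearing denominators, which does not affect ratios.

Logarithms are in base $2$ unless stated otherwise, and $z^+:=\max(z,0)$.

**Discounted-sum.** Fix $\lambda=\alpha/\beta\in(0,1)$, where $\alpha,\beta$ are positive integers. Constants hidden in $O(\cdot)$ may depend on $\lambda$. A finite or infinite run $\rho$ with weights $w_0,w_1,\dots$ has value $\mathbf{Val}(\rho):=\sum_t\lambda^tw_t$. Runs start in $q_I$ unless we say otherwise. For a finite or infinite word $x$, let $\Gamma(x)$ be the supremum of the values of the runs on $x$.

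**Regret.** We use the automaton formulation of [10, Section 5], in which a word strategy of Adam is a word $x\in A^\omega$. A *strategy for Eve* maps each finite word $u$ to a run $\sigma(u)$ on $u$, so that $\sigma(ua)$ extends $\sigma(u)$. It thus defines a run $\sigma(x)$ on each infinite word. The *regret* of $\Gamma$ and its *regret with horizon $N$* are
$$
\mathbf{Reg}(\Gamma):=\inf_\sigma\sup_{x\in A^\omega}\big(\Gamma(x)-\mathbf{Val}(\sigma(x))\big),\qquad
\mathbf{Reg}_N(\Gamma):=\min_\sigma\max_{x\in A^N}\big(\Gamma(x)-\mathbf{Val}(\sigma(x))\big).
$$
The transitions after the first $N$ change the value of a run by at most $W\lambda^N/(1-\lambda)$. Hence
$$
|\mathbf{Reg}(\Gamma)-\mathbf{Reg}_N(\Gamma)|\le\theta_N:=\frac{2W\lambda^N}{1-\lambda}.\tag{1}
$$

**Approximation.** An algorithm has *ratio* $\kappa(n)$ if, given $\Gamma$ of size $n$, it returns a rational $R$ with
$$\mathbf{Reg}(\Gamma)\le R\le\kappa(n)\,\mathbf{Reg}(\Gamma).$$

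**Complexity assumptions.** The Clique problem asks whether a simple graph with $v$ vertices has a clique of size $k$. It is $\mathsf{NP}$-complete. If it can be solved in time $f(k)v^{O(1)}$ with $f$ computable, then $\mathsf{FPT}=\mathsf{W[1]}$ [7]. We use ETH only through the following consequence [12]: there is $\gamma>0$ such that $3$-colourability of graphs with $t$ vertices cannot be decided in time $O(2^{\gamma t})$.

## 3 Approximating regret against word strategies of Adam

This section gives the algorithm. We first deal with regret $0$ and cut the game at a polynomial horizon. We then compare the regret with the value of a game of perfect information, and solve that game approximately.

**Theorem 1.** *Let $\lambda\in(0,1)$ be a fixed rational. Given a weighted automaton of size $n$ and an integer $k\ge2$, its regret can be approximated with ratio $O(1+\log n/\log k)$ in time $n^{O(k)}$. In particular, ratio $O(\log n)$ is achievable in polynomial time.*

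**Deciding 0-regret.** Put $\nu:=\beta^{-|Q|^2}$. The following lemma is a consequence of the one-token characterization in [3]. We derive it in Appendix A.1.

**Lemma 1.** *Either $\mathbf{Reg}(\Gamma)=0$ or $\mathbf{Reg}(\Gamma)\ge\nu$, and one can decide in polynomial time which is the case.*

**The cloning game.** The *cloning game* with $m$ runs and $N$ rounds is played as follows. Eve holds one run, and Adam holds a non-empty set $X$ of at most $m$ runs on the same word. Initially each holds just the run $q_I$ on the empty word. In each round:

1. Adam chooses a letter $a$. He replaces $X$ by a non-empty set of at most $m$ runs, each of which extends some run of $X$ by an $a$-transition.
2. Eve sees this and extends her run $\rho$ by an $a$-transition.

Adam may extend one run in several ways and drop others. After $N$ rounds, Eve pays $\max_{\pi\in X}\mathbf{Val}(\pi)-\mathbf{Val}(\rho)$. A strategy of hers *guarantees* $c$ if she never pays more than $c$ when she follows it. Let $\mathbf{Cl}_{m,N}(\Gamma)$ be the least $c$ that she can guarantee.

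Eve can ignore Adam's runs, so $\mathbf{Cl}_{m,N}(\Gamma)\le\mathbf{Reg}_N(\Gamma)$. We now show that seeing them helps her by at most a logarithmic factor.

**Proposition 1.** *Let $k\ge2$, $N\ge1$ and $h:=\lfloor\log_k(|Q|N)\rfloor+1$. Then $\mathbf{Reg}_N(\Gamma)\le h\cdot\mathbf{Cl}_{4k,N}(\Gamma)$.*

The proof uses strategies that follow several runs at once. A *bundle* $B$ assigns to each word $u$ of length at most $N$ a non-empty finite set $B(u)$ of *tokens*, with exactly one token for the empty word. Each token in $B(u)$ carries a run on $u$. Each token in $B(ua)$ has a *parent* in $B(u)$, and its run extends the run of that parent.

Let $\mathrm{ch}(\tau,a)$ be the number of children in $B(ua)$ of a token $\tau\in B(u)$. The *branching* of $B$ on $x=a_0\dots a_{N-1}$ is
$$
\mathrm{br}(B,x):=\sum_{t<N}\ \sum_{\tau\in B(a_0\dots a_{t-1})}\big(\mathrm{ch}(\tau,a_t)-1\big)^+ .
$$
The *loss* of $B$ is the maximum, over $x\in A^N$, of $\Gamma(x)$ minus the best value of a run carried by a token in $B(x)$.

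**Lemma 2.** *Suppose Eve can guarantee $c$ in the cloning game with $4k$ runs and $N$ rounds. For every bundle $B$ there is a bundle $B'$ whose loss exceeds that of $B$ by at most $c$, and such that $\mathrm{br}(B',x)\le\mathrm{br}(B,x)/k$ for all $x\in A^N$.*

*Proof.* By induction on $u$, we partition each $B(u)$ into non-empty *groups* of at most $4k$ tokens. The initial token forms a group. Given a group $C\subseteq B(u)$ and a letter $a$, let $Y\subseteq B(ua)$ consist of the children of the tokens in $C$.

- If $Y$ is empty, then $C$ has no child group on $a$.
- If $1\le|Y|\le4k$, then $Y$ is the only child group.
- If $|Y|>4k$, we cut $Y$ into $\lceil|Y|/(2k)\rceil$ child groups of at most $2k$ tokens each.

The tokens of $B'(u)$ are the groups of $B(u)$. Consider a group $C_t$ on a word of length $t$, with ancestors $C_0,\dots,C_{t-1}$. The letters of the word, together with the sets of runs carried by the members of $C_1,\dots,C_t$, form a legal sequence of moves for Adam in the cloning game. As a token of $B'$, the group $C_t$ carries the run that Eve's strategy builds against these moves. This run extends the one assigned to $C_{t-1}$, so $B'$ is a bundle.

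For $x\in A^N$, the best token of $B(x)$ belongs to some group. The run assigned to that group is worse by at most $c$. This proves the bound on the loss.

To bound the branching, give each group the potential $\varphi(C):=(|C|-2k)^+$. With $C$, $a$ and $Y$ as above, put $b:=\sum_{\tau\in C}(\mathrm{ch}(\tau,a)-1)^+$, so that $|Y|\le|C|+b$. Let $D_1,\dots,D_j$ be the child groups. We claim that
$$
k\,(j-1)^++\sum_{i=1}^j\varphi(D_i)\le\varphi(C)+b.\tag{2}
$$
If $|Y|\le4k$, the left side is $(|Y|-2k)^+$, which is at most $\varphi(C)+b$. If $|Y|>4k$, all child groups have potential $0$, and
$$k(j-1)\le|Y|/2\le|Y|-2k\le\varphi(C)+b.$$

Now sum (2) over all groups on the proper prefixes of $x$, taking for $a$ the next letter of $x$. The potentials telescope. The initial potential is $0$ and the final ones are non-negative. Thus $k\cdot\mathrm{br}(B',x)\le\mathrm{br}(B,x)$. ∎

*Proof of Proposition 1.* Let $B_0(u)$ have one token for each state reachable on $u$, carrying a best run on $u$ to that state. By dynamic programming, each of these runs can be chosen to extend one selected for the preceding prefix. The bundle $B_0$ has loss $0$ and branching at most $|Q|N<k^h$ on every word.

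Apply Lemma 2 $h$ times. The resulting bundle has loss at most $h\cdot\mathbf{Cl}_{4k,N}(\Gamma)$. Its branching on every word is an integer below $1$, hence $0$. It therefore has exactly one token on every word, so it is a strategy for Eve up to horizon $N$. ∎

**Solving the cloning game.** Even for constant $m$, the differences between the values of the runs can take exponentially many values. The next lemma gets around this.

**Lemma 3.** *Given $\Gamma$, integers $m,N\ge1$ and a rational $r>0$, an algorithm can either report correctly that $\mathbf{Reg}_N(\Gamma)>r$, or compute a strategy that guarantees $2r$ in the cloning game with $m$ runs and $N$ rounds. Its running time is $(nN)^{O(m)}$ times a polynomial in the length of $r$.*

The idea is to record, for each run of Adam, its current lead over Eve plus the further lead it could force if it were his only run. A negative sum can be raised to $0$, because the run is then no better than some continuation of Eve's own run. A strategy with small regret keeps the sum small. After rounding, only $O(N)$ values remain. The proof is in Appendix A.2.

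**Putting everything together.**

*Proof of Theorem 1.* If Lemma 1 reports regret $0$, return $0$. Otherwise let $N\ge1$ be least with $\theta_N\le\nu/4$. Then $N=O(|Q|^2+\log W)=O(n^2)$.

Apply Lemma 3 with $m=4k$ and $r=\nu,2\nu,4\nu,\dots$ until it returns a strategy. This happens at the latest when $r\ge2W/(1-\lambda)$, so there are polynomially many attempts. For this last $r$, return $R:=3hr$, with $h$ as in Proposition 1.

By (1) and Proposition 1,
$$\mathbf{Reg}(\Gamma)\le2hr+\nu/4\le R.$$
If $r=\nu$, then $\mathbf{Reg}(\Gamma)\ge r$ by Lemma 1. Otherwise the attempt with $r/2$ failed, so $\mathbf{Reg}(\Gamma)>r/2-\nu/4\ge r/4$. In both cases $R\le12h\cdot\mathbf{Reg}(\Gamma)$.

Finally, $|Q|N\le n^{c_1}$ for a constant $c_1$, so $h\le1+c_1\log n/\log k$. ∎

When $R>0$, the proof also yields a strategy with regret at most $R$. Each bundle has at most $|Q|$ tokens on any word and is updated letter by letter, so Eve can compute each move in time $n^{O(k)}$. After $N$ letters she plays arbitrarily.

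For a constant $K\ge24$, the choice $k=\lceil n^{24c_1/K}\rceil$ gives $12h\le12+K/2\le K$. We obtain the following.

**Corollary 1.** *For fixed rational $\lambda$ and every constant $K\ge24$, the regret can be approximated with ratio $K$ in time $2^{n^{O(1/K)}}$.*

## 4 Lower bounds

We now show that, under standard assumptions, Theorem 1 for constant $k$ and Corollary 1 are optimal up to the hidden constants.

**Theorem 2.** *Let $\lambda\in(0,1)$ be a fixed rational.*

1. *Let $\iota$ be computable, non-decreasing and unbounded. If a polynomial-time algorithm approximates the regret with ratio at most $(\log n)/\iota(n)$ for all large $n$, then $\mathsf{FPT}=\mathsf{W[1]}$.*
2. *For every fixed integer $K\ge1$, it is $\mathsf{coNP}$-hard, given $\Gamma$ and $r>0$, to distinguish $\mathbf{Reg}(\Gamma)\le r$ from $\mathbf{Reg}(\Gamma)>Kr$.*

*Moreover, under ETH there is $\delta>0$ for which the following hold.*

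3. *For every integer $K\ge1$, no algorithm with ratio $K$ runs in time $O(2^{n^{\delta/K}})$.*
4. *For every sufficiently large integer $k$, no algorithm running in time $O(n^{\delta k})$ has ratio at most $\delta\log n/\log k$ for all large $n$.*

*All four statements hold already for automata over two letters, with weights between $-\log n$ and $0$, whose only cycles are self-loops on one sink.*

The four statements follow from one reduction.

**Proposition 2.** *There is a constant $c_0$ with the following property. Given a graph $G$ with $v$ vertices, an integer $k$ with $2\le k\le v$, and a prime $M\ge v$, one can construct in time $M^{O(1)}$ an integer $L\le M^{c_0}$ and an automaton $\Gamma$ of the kind described in Theorem 2. Its size satisfies $M\le n\le M^{c_0}$, and:*

- *if $G$ has no clique of size $k$, then $\mathbf{Reg}(\Gamma)\le\lambda^L\lceil\log k\rceil$;*
- *if $G$ has a clique of size $k$, then $\mathbf{Reg}(\Gamma)\ge\lambda^L\lfloor\log M\rfloor$.*

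**Request systems.** We first formalize Example 1. A *request system* consists of a set $U$ of $M\ge2$ *sites*, an integer $s\ge1$, and a complete deterministic finite automaton $D_z$ over $\{0,1\}$ for each $z\in U$. A *block* is a word in $\{0,1\}^s$. Its *request* is the set of sites $z$ such that $D_z$ accepts it. These are the sites that are up.

The weighted automaton $\Gamma$ of the system reads $M-1$ *stages* of $s+1$ letters each. Put $L:=(M-1)(s+1)$. A run behaves as follows.

- On the first letter of a stage, whose value is ignored, the run takes a site $z$. It may take any site if this is the first stage or if it missed the preceding stage. Otherwise it keeps its site.
- The other $s$ letters form a block, on which the run simulates $D_z$. The run *misses* the stage if $D_z$ rejects.
- On the letter after the last stage, a run with $c$ misses enters a sink by a transition of weight $-\lfloor\log(c+1)\rfloor$.

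All other weights are $0$, including those of the loops on the sink. A run with $c$ misses therefore has value $-\lambda^L\lfloor\log(c+1)\rfloor$.

A state records the position in the word, the site $z$, the state of $D_z$ and the number of misses. So $\Gamma$ can be built in time polynomial in $M$, $s$ and the sizes of the $D_z$. It has at least $M$ states and is of the kind described in Theorem 2.

**Lemma 4.** *Let $\Gamma$ be the automaton of a request system.*

1. *If every request has fewer than $k$ sites, then $\mathbf{Reg}(\Gamma)\le\lambda^L\lceil\log k\rceil$.*
2. *If $U\setminus\{z\}$ is a request for every $z\in U$, then $\mathbf{Reg}(\Gamma)\ge\lambda^L\lfloor\log M\rfloor$.*

*Proof.* For the first item, Eve maintains a set $H$ of candidate sites, initially $U$. Whenever she may choose, she takes a site in $H$. When she misses a stage, she intersects $H$ with its request. If $H$ becomes empty, the current *phase* is complete and she resets $H$ to $U$.

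Her first miss in a phase leaves at most $k-1$ candidates. Each further miss removes at least her current site. So she misses at most $k$ times in a complete phase and at most $k-1$ times in an incomplete one. If there are $f$ complete phases, her number $c_E$ of misses satisfies $c_E+1\le k(f+1)$.

The requests of a complete phase have empty intersection, and a run keeps its site until it misses. Hence every run on the same word misses at least once in each complete phase. Eve's regret on this word is therefore at most
$$
\lambda^L\big(\lfloor\log(k(f+1))\rfloor-\lfloor\log(f+1)\rfloor\big)\le\lambda^L\lceil\log k\rceil .
$$

For the second item, fix a strategy $\sigma$ for Eve. We define a word stage by stage. Each stage starts with $0$. If $\sigma$ then holds site $z$, the stage continues with a block whose request is $U\setminus\{z\}$. After the last stage the word is arbitrary.

On this word $\sigma$ misses all $M-1$ stages and has value $-\lambda^L\lfloor\log M\rfloor$. At most $M-1$ sites are ever excluded, so some run never misses and has value $0$. ∎

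**Encoding cliques.** A block will list many copies of a proposed clique, and each copy is used to check one edge. A small automaton cannot check that the copies are equal. Instead, each site checks that they have the same fingerprint.

*Proof of Proposition 2.* Let $U$ be the field $\mathbb F_M$, and identify the vertices of $G$ with distinct elements of $U$. A field element is written with $\lceil\log M\rceil$ bits, read modulo $M$. A block consists of an element $e$ followed by one tuple
$$
(y^P_0,\dots,y^P_{k-1})\in\mathbb F_M^k
$$
for each two-element set $P\subseteq\{0,\dots,k-1\}$, in a fixed order. Associate with this tuple the polynomial $f_P(Z):=\sum_{i<k}y^P_iZ^i$. The automaton $D_z$ accepts the block if

- (a) $z\ne e$;
- (b) for every $P=\{i,j\}$, the elements $y^P_i$ and $y^P_j$ are adjacent vertices of $G$; and
- (c) the value $f_P(z)$ is the same for all $P$.

Besides its position and a failure flag, $D_z$ stores four things: the bits read of the current element, the partial sum for $f_P(z)$, the value at $z$ of the first polynomial, and the first endpoint of the edge being checked. Since $k\le M$, it has $M^{O(1)}$ states and can be built in time $M^{O(1)}$. Let $\Gamma$ be the automaton of this request system. The bounds on its size and on $L$ follow.

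Suppose $G$ has a clique of size $k$. Take every tuple to be the same enumeration of this clique. Conditions (b) and (c) then hold for all $z$, so the request is $U\setminus\{e\}$. As $e$ is arbitrary, the second item of Lemma 4 applies.

Suppose $G$ has no such clique, and consider any block. If (b) fails, its request is empty. If (b) holds, the tuples are not all equal, since a common tuple would list $k$ pairwise adjacent vertices. So two of the polynomials $f_P$ are distinct. They have degree at most $k-1$ and thus agree on at most $k-1$ elements. By (c), the request has fewer than $k$ sites. The first item of Lemma 4 applies. ∎

**Choosing the field.** By Proposition 2, an algorithm with ratio $\kappa$ decides whether $G$ has a clique of size $k$, provided that
$$
\kappa(n)\,\lceil\log k\rceil<\lfloor\log M\rfloor .\tag{3}
$$
Indeed, its output is then at least $\lambda^L\lfloor\log M\rfloor$ exactly when the clique exists. It remains to choose $M$. For every integer $x\ge1$ there is a prime in $[x,2x]$, and trial division finds it in time $x^{O(1)}$. We also use that $(\log M)/2\le\lfloor\log M\rfloor$.

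*Proof of Theorem 2, items 1 and 2.* For item 1, compute an integer $g(k)$ with $\iota(g(k))>2c_0\lceil\log k\rceil$. Take it above the fixed size from which the assumed ratio holds. Choose a prime $M$ between $\max(v,g(k))$ and twice this number. Since $M\le n\le M^{c_0}$,
$$
\kappa(n)\lceil\log k\rceil\le\frac{c_0\log M}{\iota(M)}\lceil\log k\rceil<\frac{\log M}{2}.
$$
So (3) holds, and Clique is solved in time $(v+g(k))^{O(1)}$ plus the time needed to compute $g(k)$. Hence $\mathsf{FPT}=\mathsf{W[1]}$.

For item 2, assume $v\ge4$ and put $j:=K\lceil\log v\rceil+1$. Choose a prime $M\in[2^j,2^{j+1}]$. Then
$$
v\le M\le4(2v)^K\le v^{3K}\qquad\text{and}\qquad K\lceil\log k\rceil<\lfloor\log M\rfloor.\tag{4}
$$
The automaton $\Gamma$ and the threshold $r:=\lambda^L\lceil\log k\rceil$ are computable in polynomial time. The regret is at most $r$ if there is no clique of size $k$, and it exceeds $Kr$ otherwise. ∎

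Items 3 and 4 are proved in Appendix B.1.

**Tightness of the cloning game.** Example 1 also shows, with no complexity assumption, that the factor $h$ in Proposition 1 has the right order. The proof is in Appendix B.2.

**Proposition 3.** *For every $M\ge2$ there are an automaton $\Gamma$ and a horizon $N$, with $|Q|N=M^{O(1)}$, such that for all $m\ge1$*
$$
\mathbf{Reg}_N(\Gamma)\ge\lambda^{N-1}\lfloor\log M\rfloor\qquad\text{and}\qquad\mathbf{Cl}_{m,N}(\Gamma)\le\lambda^{N-1}\lceil\log(m+2)\rceil .
$$

**Remark 1.** Item 2 of Theorem 2 gives $\mathsf{coNP}$-hardness for arbitrarily large multiplicative gaps, whereas [10] gives $\mathsf{PSPACE}$-hardness for an additive gap. We do not know whether every constant ratio is $\mathsf{PSPACE}$-hard.

## A Missing Proofs From Section 3

### A.1 Proof of Lemma 1

In each round of the *one-token game*, Adam picks a letter, Eve extends her run on that letter, and then Adam extends a run of his own. The game lasts forever, and Eve pays the value of his run minus the value of hers. Boker and Lehtinen [3, Corollary 4.3] prove that she can guarantee to pay at most $0$ if and only if she has a strategy $\sigma$ with $\mathbf{Val}(\sigma(x))=\Gamma(x)$ for all $x\in A^\omega$.

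The one-token game is a finite discounted-sum game, discounted once per round. So it has a value $g$, and both players have positional optimal strategies [19]. If $g\le0$, the result just quoted gives $\mathbf{Reg}(\Gamma)=0$. In any case $g\le\mathbf{Reg}(\Gamma)$, because Eve can ignore Adam's run.

Under positional optimal strategies, the play consists of a prefix of $i$ rounds and a repeated cycle of $j\ge1$ rounds, with $i+j\le|Q|^2$. Thus $(1-\lambda^j)g$ is the value at $\lambda$ of an integer polynomial of degree less than $|Q|^2$. It is therefore an integer multiple of $\nu$. If $g>0$, we get $\mathbf{Reg}(\Gamma)\ge g\ge\nu$.

To decide which case holds, take the least $N$ with $\theta_N\le\nu/4$. Compute the value of the first $N$ rounds by backward induction on $Q\times Q$. This takes polynomial time. The result is within $\nu/4$ of $g$, so it exceeds $\nu/2$ exactly when $g>0$. ∎

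### A.2 Proof of Lemma 3

For $q\in Q$ and $y\in A^{N-t}$, let $\Gamma^q_t(y)$ be $\lambda^t$ times the best value of a run from $q$ on $y$. Define $d_N(q,p):=0$ and, for $t<N$,
$$
d_t(q,p):=\max_{(p,a,p')\in\Delta}\ \min_{q':\,(q,a,q')\in\Delta}\Big(\lambda^t\big(w(p,a,p')-w(q,a,q')\big)+d_{t+1}(q',p')\Big).
$$
These numbers are computable in time polynomial in $n$ and $N$. The number $d_t(q,p)$ is the value of the last $N-t$ rounds of the cloning game with one run, when Eve starts in $q$ and Adam in $p$.

We need two properties. First, Adam can play any fixed word together with a best run on it. Hence
$$
\Gamma^p_t(y)\le\Gamma^q_t(y)+d_t(q,p)\quad\text{for all }y\in A^{N-t}.\tag{5}
$$
Second, let $\sigma$ be a strategy for Eve, and let $u\in A^t$ be such that $\sigma(u)$ ends in $q$. Eve can continue according to $\sigma$ and ignore Adam's run. Hence
$$
d_t(q,p)\le\Gamma^p_t(y)-\big(\mathbf{Val}(\sigma(uy))-\mathbf{Val}(\sigma(u))\big)\quad\text{for some }y\in A^{N-t}.\tag{6}
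$$

**A safety game.** Put $\eta:=r/(N+1)$, and let $[z]$ be the least non-negative multiple of $\eta$ that is at least $z$. A position is a triple $(t,q,S)$, where $S$ is a non-empty set of at most $m$ pairs $(p,\ell)$. Here $p\in Q$, and the *load* $\ell$ is a non-negative multiple of $\eta$. The initial position is
$$\big(0,\ q_I,\ \{(q_I,[d_0(q_I,q_I)])\}\big).$$

From $(t,q,S)$ with $t<N$, Adam picks a letter $a$ and between $1$ and $m$ triples $(p,\ell,p')$ with $(p,\ell)\in S$ and $(p,a,p')\in\Delta$. Eve picks $(q,a,q')\in\Delta$. The next position is $(t+1,q',S')$, where each triple contributes to $S'$ the pair $(p',\ell')$ with
$$
\ell':=\Big[\ell-d_t(q,p)+\lambda^t\big(w(p,a,p')-w(q,a,q')\big)+d_{t+1}(q',p')\Big].\tag{7}
$$
Eve loses as soon as some load exceeds $2r$, including in the initial position. Otherwise she wins at time $N$.

There are $2N+3$ permitted loads, so the game has $(nN)^{O(m)}$ safe positions and moves from them. Backward induction solves it within the stated time. It remains to prove two claims.

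**Claim 1.** *A winning strategy for Eve in the safety game yields a strategy that guarantees $2r$ in the cloning game.*

*Proof.* Eve attaches to each run $\pi$ of Adam a pair $(p,\ell)$, where $p$ is the last state of $\pi$. She updates the pairs by (7) and follows her winning strategy. Let $\rho$ be her run at time $t$ and $q$ its last state. Since $[z]\ge z$, induction on $t$ gives
$$
\mathbf{Val}(\pi)-\mathbf{Val}(\rho)\le\ell-d_t(q,p).
$$
At time $N$ the right side is $\ell\le2r$. ∎

**Claim 2.** *If $\mathbf{Reg}_N(\Gamma)\le r$, then Eve wins the safety game.*

*Proof.* Eve follows a strategy $\sigma$ that attains $\mathbf{Reg}_N(\Gamma)$. Suppose position $(t,q,S)$ is reached after the word $u$. We show by induction on $t$ that every $(p,\ell)\in S$ satisfies
$$
\mathbf{Val}(\sigma(u))+\ell-d_t(q,p)+\Gamma^p_t(y)\le\Gamma(uy)+(t+1)\eta\quad\text{for all }y\in A^{N-t}.\tag{8}
$$
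Write $\ell=[z]$, where $z$ is the number that was rounded to obtain $\ell$.

If $z<0$, then $\ell=0$. By (5), the left side of (8) is at most $\mathbf{Val}(\sigma(u))+\Gamma^q_t(y)$. This is the value of a run on $uy$, so it is at most $\Gamma(uy)$.

If $z\ge0$, then $\ell\le z+\eta$. It suffices to show that
$$
\mathbf{Val}(\sigma(u))+z-d_t(q,p)+\Gamma^p_t(y)\le\Gamma(uy)+t\eta .
$$
For $t=0$ this is an equality. For $t>0$, write $u=u_0a$. Let $q_0$ be Eve's preceding state, and let $(p_0,\ell_0)$ be the pair from which $(p,\ell)$ was obtained. By (7), the left side equals
$$
\mathbf{Val}(\sigma(u_0))+\ell_0-d_{t-1}(q_0,p_0)+\lambda^{t-1}w(p_0,a,p)+\Gamma^p_t(y).
$$
The last two terms sum to at most $\Gamma^{p_0}_{t-1}(ay)$. The induction hypothesis now gives the required bound, and (8) is proved.

Finally, apply (8) to the word $y$ provided by (6). We obtain
$$
\ell\le\Gamma(uy)-\mathbf{Val}(\sigma(uy))+(t+1)\eta\le2r .
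$$
So no load ever exceeds $2r$. ∎

If Eve wins the safety game, the algorithm returns the strategy of Claim 1. Otherwise it reports $\mathbf{Reg}_N(\Gamma)>r$, which is correct by Claim 2. ∎

## B Missing Proofs From Section 4

### B.1 Proof of Theorem 2, items 3 and 4

We use the standard grouping reduction to Clique (cf. [5]). Given a graph with $t\ge k$ vertices, split its vertices into $k$ non-empty parts of size at most $\lceil t/k\rceil$. If some part has no proper $3$-colouring, reject. Otherwise let $G$ have one vertex for each proper $3$-colouring of each part. Join two vertices if they colour different parts and together form a proper colouring of the union.

The graph $G$ has a clique of size $k$ exactly when the given graph is $3$-colourable. Its number of vertices satisfies $k\le v\le k\,3^{\lceil t/k\rceil}$. We may assume that $t$ is large.

For item 3, take $k=t$, so that $v=3t$, and choose $M$ as in (4). Then (3) holds for ratio $K$, and $n\le v^{3Kc_0}$. If $\delta\le1/(6c_0)$, then $n^{\delta/K}\le\sqrt v$. The assumed algorithm would decide $3$-colourability in time $2^{O(\sqrt t)}$, contradicting ETH.

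For item 4, fix $k$ and choose a prime $M$ between $k\,3^{\lceil t/k\rceil}$ and twice this number. If $\delta<1/(4c_0)$, then
$$
\frac{\delta\log n}{\log k}\,\lceil\log k\rceil\le2\delta c_0\log M<\frac{\log M}2,
$$
so (3) holds. Building $\Gamma$, running the assumed algorithm and comparing its output with the threshold take time $O(M^{c_2(1+\delta k)})$, for a constant $c_2$ independent of $k$ and $\delta$. For fixed $k$, this is $O(3^{c_2(1/k+\delta)t})$.

Choose $\delta$ small enough that also $c_2\delta\log3\le\gamma/2$. For every $k\ge2c_2(\log3)/\gamma$, the time is then $O(2^{\gamma t})$, again contradicting ETH. ∎

### B.2 Proof of Proposition 3

Take $U=\{0,\dots,M-1\}$. A block encodes one site $e$ in binary, modulo $M$, and $D_z$ accepts it if $z\ne e$. Let $\Gamma$ be the automaton of this request system, and put $N:=L+1$. Then $|Q|N=M^{O(1)}$. All weights after the first $N$ transitions are $0$, so Lemma 4 gives
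$$\mathbf{Reg}_N(\Gamma)=\mathbf{Reg}(\Gamma)\ge\lambda^L\lfloor\log M\rfloor.$$

Now consider the cloning game with $m$ runs. Look at Adam's runs just after he moves on the first letter of stage $i$. Let $\mu_i$ be the least number of misses among them, and let $Z_i$ be the set of sites held by the runs with $\mu_i$ misses. Thus $1\le|Z_i|\le m$. If Eve may choose a site in stage $i$, she takes one from $Z_i$.

The numbers $\mu_i$ are non-decreasing. Suppose $\mu_{i+1}=\mu_i$. A run counted in $Z_{i+1}$ then extends a run counted in $Z_i$ and did not miss stage $i$, so it kept its site. Hence $Z_{i+1}$ is contained both in $Z_i$ and in the request of stage $i$.

Consider a maximal interval of stages on which $\mu_i$ is constant. Every site that Eve chooses in this interval belongs to the first set $Z_i$ of the interval. After she misses at a site, that site belongs to no later set $Z_i$ of the interval. So she misses at most $m+1$ times in the interval: once at the site with which she entered it, and once at each of at most $m$ chosen sites.

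If Adam's best final run has $c$ misses, then $\mu_i\le c$ for all $i$, and there are at most $c+1$ intervals. Eve's number $c_E$ of misses therefore satisfies $c_E+1\le(m+2)(c+1)$. She pays at most $\lambda^L\lceil\log(m+2)\rceil$. ∎
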